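# A Short Proof of Input-to-State Stability of Newton Methods for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cunis and Kolmanovsky showed that the perturbed Josephy-Newton method is locally input-to-state stable around a strongly regular solution. We prove their theorem from the contraction principle alone, in Banach spaces and with the same constants. The difference between two Newton models is affine, so a bound on its values also bounds its Lipschitz constant. One inequality therefore gives existence and uniqueness of the step together with the stability estimate. No implicit function theorem is needed.

## I. Introduction

A generalized equation asks for a point $z$ with

$$f(z)+F(z)\ni 0, \tag{1}$$

where $f$ is single-valued and $F$ is set-valued [1]. Variational inequalities and the optimality conditions of nonlinear programs take this form, with $F$ a normal cone mapping. Josephy's method [2] keeps $F$ and replaces $f$ at each step by an affine model. Its dependence on a fixed parameter was analysed in [3], [4].

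When the method runs inside a feedback loop [5], the errors change from step to step, and input-to-state stability (ISS) [6] is the appropriate notion of robustness. Cunis and Kolmanovsky [7, Theorem 2] established local ISS by extending Robinson's implicit function theorem to several parameters and applying it to the Newton step. A counterpart for Nash equilibrium problems followed in [8].

This note makes two contributions. The first is a direct proof of the theorem of Cunis and Kolmanovsky. It keeps Robinson's fixed-point form of the step, but never compares the steps belonging to two different parameters. The second is an explicit range of admissible disturbances, which comes out of the proof and cannot be enlarged in general.

## II. Preliminaries

Throughout, $Z$ is a Banach space and $Z'$, $V$ are normed spaces.

### A. Continuity & Regularity

**Definition 1.** A mapping $G:Z\rightrightarrows Z'$ with $0\in G(\bar z)$ is *strongly regular* at $\bar z$ for $0$ with constant $\kappa$ if there are neighbourhoods $U$ of $\bar z$ and $W$ of $0$, and a $\kappa$-Lipschitz function $\sigma:W\to U$, such that

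$$w\in G(z)\iff z=\sigma(w)\qquad\text{for all } z\in U,\ w\in W. \tag{2}$$

In particular, $\sigma(0)=\bar z$.

The only result we quote is Banach's contraction principle: a map from a nonempty complete metric space into itself with Lipschitz constant less than one has exactly one fixed point.

### B. Newton Methods

Let $f:Z\times V\to Z'$ and $F:Z\rightrightarrows Z'$. For each $(\zeta,v)$ let $H(\zeta,v):Z\to Z'$ be a linear operator, such as an inexact derivative of $f$. (Nonlinear operators are treated in Remark 2.) With the model

$$f_H(z,\zeta,v)=f(\zeta,v)+H(\zeta,v)(z-\zeta),$$

the perturbed Josephy-Newton method reads

$$f_H(z_{k+1},z_k,v_k)+F(z_{k+1})\ni 0. \tag{3}$$

Here $\mathbf v=(v_0,v_1,\dots)$ is the disturbance, and $\|\mathbf v\|_\infty=\sup_k\|v_k\|$. As in [7], uniqueness of the step is meant locally, and the method takes the solution near the reference point $\bar z$.

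### C. Input-to-state Stability

**Definition 2.** An iteration is *locally input-to-state stable* around $\bar z$ if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that

$$\|z_k-\bar z\|\le\beta(\|z_0-\bar z\|,k)+\chi(\|\mathbf v\|_\infty)\qquad\text{for all }k$$

whenever $\|z_0-\bar z\|$ and $\|\mathbf v\|_\infty$ are small enough.

We need only the comparison functions $\beta(t,k)=\alpha^kt$ with $0<\alpha<1$ and $\chi(t)=ct$ with $c>0$.

## III. Main Results

We state and prove the theorem, examine its scope, and then compare the proof with earlier ones.

### A. Josephy-Newton Method

The hypotheses are those of [7, Assumption 1]. We write $h=f_H(\cdot,\bar z,0)$ for the nominal model.

**Assumption 1.** There are $\bar z\in Z$ and $\kappa,\gamma_z,\gamma_v>0$ with $\kappa\gamma_z<1$ such that, for all $z,\zeta,\zeta'$ near $\bar z$ and all $v,v'$ near $0$:

- (a) $f(\bar z,0)+F(\bar z)\ni0$;
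- (b) the functions $f_H(\cdot,\zeta,v)$ have a common Lipschitz constant near $\bar z$;
- (c) $\|f_H(z,\zeta,v)-f_H(z,\zeta',v)\|\le\gamma_z\|\zeta-\zeta'\|$;
- (d) $\|f_H(z,\zeta,v)-f_H(z,\zeta,v')\|\le\gamma_v\|v-v'\|$;
- (e) $h+F$ is strongly regular at $\bar z$ for $0$ with constant $\kappa$.

**Theorem 1** (Cunis and Kolmanovsky). *Let Assumption 1 hold, and put $\alpha=\kappa\gamma_z$ and $\gamma=\kappa\gamma_v$. For any sufficiently small $r>0$, let $B$ be the closed ball of radius $r$ about $\bar z$ and let $\delta=(1-\alpha)r/\gamma$. If $z_k\in B$ and $\|v_k\|<\delta$, then (3) has exactly one solution $z_{k+1}$ in $B$, and*

$$\|z_{k+1}-\bar z\|\le\alpha\|z_k-\bar z\|+\gamma\|v_k\|. \tag{4}$$

*For $z_0\in B$ and $\|\mathbf v\|_\infty<\delta$, the method therefore generates exactly one sequence in $B$, and*

$$\|z_k-\bar z\|\le\alpha^k\|z_0-\bar z\|+\frac{\gamma}{1-\alpha}\|\mathbf v\|_\infty. \tag{5}$$

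*In particular, (3) is locally input-to-state stable around $\bar z$.*

*Proof.* Let $\sigma:W\to U$ be the local inverse of $h+F$ given by (e). Take $r$ so small that $B\subset U$, that $W$ contains every $w$ with $\kappa\|w\|\le r$, and that (c) and (d) hold for points of $B$ and disturbances of norm less than $\delta$.

Given $z_k\in B$ and $\|v_k\|<\delta$, put

$$e=h-f_H(\cdot,z_k,v_k),\qquad \rho=\alpha\|z_k-\bar z\|+\gamma\|v_k\|<r.$$

By (c) and (d),

$$\kappa\|e(z)\|\le\rho\qquad\text{for all }z\in B. \tag{6}$$

Hence $T=\sigma\circ e$ is defined on $B$, and its values lie within distance $\rho$ of $\sigma(0)=\bar z$. In particular, $T$ maps $B$ into $B$. A point $z\in B$ solves (3) exactly when $e(z)\in h(z)+F(z)$, which by (2) means $z=T(z)$. So every solution in $B$ satisfies (4).

The function $e$ is affine. Its linear part $A$ satisfies

$$2Ad=e(\bar z+d)-e(\bar z-d).$$

Taking $\|d\|\le r$ and using (6) again gives $\kappa\|A\|\le\rho/r<1$. Thus $T$ is a contraction of $B$ and has exactly one fixed point.

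Since $z_{k+1}\in B$, the step can be repeated, and (5) follows from (4) by induction. ∎

### B. Scope of the Theorem

The proof is now complete, and it uses nothing from the rest of the note.

**Remark 1 (Hypotheses).** Condition (b) was not used, and (a) is contained in (e). Conditions (c) and (d) entered only through (6), which compares the current model with the nominal one.

We have read the constants as Lipschitz constants on a neighbourhood. If they are read as limiting moduli, as in the appendix of [7], Theorem 1 applies with any slightly larger constants. This loss is then unavoidable. For example, the scalar model $f_H=z-\zeta/2-\zeta^2$ with $F\equiv\{0\}$ has moduli $\kappa=1$ and $\gamma_z=1/2$ at $0$, but gives $z_{k+1}=z_k/2+z_k^2$.

**Remark 2 (Nonlinear operators).** Linearity of $H$ is not spelled out in [7]. It holds for all the Josephy-Newton methods listed there, but a nonlinear $H$ appears in connection with a multistep method [7, Remark 4].

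We used linearity only to bound the Lipschitz constant of $e$. Therefore (4) and (5) hold for every sequence in $B$ generated by (3) with $\|\mathbf v\|_\infty<\delta$, whatever $H$ is. The same proof gives existence and uniqueness if $e$ is $\mu$-Lipschitz on $B$ with $\kappa\mu<1$. This condition is also a hypothesis of the implicit function theorem applied in [7].

For nonlinear $H$, uniqueness is false without some such condition. Take $Z=Z'=V=\mathbb R$, $F\equiv\{0\}$, $\bar z=0$, and

$$f(z,v)=z-2\min\{|z|,|v|\},\qquad H(\zeta,v)(d)=f(\zeta+d,v)-f(\zeta,v).$$

Then $f_H(z,\zeta,v)=f(z,v)$, and Assumption 1 holds with $\kappa=1$, $\gamma_z=1/2$, $\gamma_v=2$. Both $0$ and $2|v_k|$ solve (3).

**Remark 3 (Sharpness).** In the same scalar setting, take $f(\zeta,v)=(\tfrac12-v)\zeta$ and $H(\zeta,v)=1-v$. Then

$$f_H(z,\zeta,v)=(1-v)z-\frac{\zeta}{2},\qquad z_{k+1}=\frac{z_k}{2(1-v_k)}. \tag{7}$$

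The proof applies with $\kappa=\gamma_v=r=1$ and $\gamma_z=1/2$, so $\alpha=\delta=1/2$. Without disturbance, the rate is exactly $\alpha$. With a constant disturbance in $(\delta,1)$, every sequence with $z_0\neq0$ leaves $B$. Neither $\alpha$ nor $\delta$ can therefore be improved in general.

### C. Related Results

The proof in [7] rests on Robinson's implicit function theorem [9, Theorem 8.5], on its extension to two parameters [7, Theorem 4 and Corollary 2], and on a Lyapunov criterion for ISS [6]. Applying the extension also requires a small Lipschitz constant for $e$, which is left implicit there. These results make the step a Lipschitz function of $(z_k,v_k)$, and (4) is obtained as a special case.

Lipschitz continuity of the step is more than the theorem needs, and it holds only with a loss in the constants. In (7), the Lipschitz constant with respect to $z_k$ exceeds $\kappa\gamma_z$ for every small $v_k>0$. Our proof omits this stage and reads (4), with its exact constants, from the range of $T$.

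Ferreira and Silva [10] also start from Robinson's theorem, and reach the undisturbed Newton step through a perturbation lemma. Liu and Kolmanovsky [8, Theorem 5] prove an estimate of the form (4) for smooth finite-dimensional variational inequalities, using the stability theory of such problems. Their regularity assumption is weaker and does not give uniqueness. General frameworks for Newton-type methods are developed in [11].

The ingredients of our proof are classical. The map $\sigma\circ e$ is Robinson's [1, Theorem 2.1], and fixed-point arguments were applied directly to Newton steps by Dontchev [12]. Bounding the error of a step by its residual is standard; see [13, Section 6]. The symmetric difference that bounds $\|A\|$ is familiar from proofs of the uniform boundedness principle [14]. That a map of a ball strictly into itself can be forced to contract recalls the Earle–Hamilton theorem for holomorphic maps [15].

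Our contribution is to observe that the single bound (6) supplies the invariant ball, the contraction constant, and the ISS estimate.

## IV. Applications

The other stability estimates in [7, Section III] follow from the same contraction. We keep Assumption 1, linear $H$, and the notation of Theorem 1.

For $p=(\zeta,v)$ with $\zeta\in B$ and $\|v\|<\delta$, let $T_p$ and $\rho_p$ be the map and the radius from the proof, and let $s(p)$ be the fixed point. For two such parameters $p$ and $q$,

$$\|s(p)-s(q)\|\le\frac{\rho_p}{r}\|s(p)-s(q)\|+\|T_p(s(q))-T_q(s(q))\|.$$

This gives a form of Robinson's estimate [1]:

$$\Big(1-\frac{\rho_p}{r}\Big)\|s(p)-s(q)\|\le\kappa\,\|f_H(s(q),p)-f_H(s(q),q)\|. \tag{8}$$

### A. Quasi-Newton Method

Suppose that $f$ does not depend on $v$ and that $H(\zeta,v)=\nabla f(\zeta)+v$, where $v$ is a bounded linear operator.

**Proposition 1.** *Let $\nabla f$ be $2L$-Lipschitz on $B$. If $z_k\in B$, $\|v_k\|<\delta$, and $p=(z_k,v_k)$, then*

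$$\|z_{k+1}-\bar z\|\le\frac{\kappa}{1-\rho_p/r}\Big(L\|z_k-\bar z\|^2+\|z_k-\bar z\|\,\|v_k\|\Big).$$

*Proof.* Apply (8) with $q=(\bar z,0)$, for which $s(q)=\bar z$. The norm on the right is

$$\|f(z_k)+(\nabla f(z_k)+v_k)(\bar z-z_k)-f(\bar z)\|.$$

By Taylor's formula, it is at most $L\|z_k-\bar z\|^2+\|z_k-\bar z\|\,\|v_k\|$. ∎

This is the estimate of [7, Corollary 1], up to the factor $(1-\rho_p/r)^{-1}$, which tends to one as $p\to(\bar z,0)$.

### B. Multistep Newton Method

Let $Z=X\times Y$ with $\|(x,y)\|=\|x\|+\|y\|$, and let $\bar z=(\bar x,\bar y)$. The multistep method of [7] obtains $x_{k+1}$ from an inner generalized equation, and then $y_{k+1}$ from

$$f_H\big((x_{k+1},y_{k+1}),(x_{k+1},y_k),v_k\big)+F(x_{k+1},y_{k+1})\ni0. \tag{9}$$

Call a solution of (9) *local* if both $(x_{k+1},y_{k+1})$ and $(x_{k+1},y_k)$ lie in $B$.

**Proposition 2.** *Let $\|v_k\|<\delta$ and $\theta=\alpha\|y_k-\bar y\|+\gamma\|v_k\|$. Every local solution of (9) satisfies*

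$$(1-\alpha)\|x_{k+1}-\bar x\|+\|y_{k+1}-\bar y\|\le\theta. \tag{10}$$

*If $\theta<(1-\alpha)^2r$, there is at most one local solution.*

*Proof.* A local solution $(x,y)$ equals $s(p)$ for $p=((x,y_k),v_k)$, and (4) rearranges to (10). If $\theta<(1-\alpha)^2r$, then (10) gives

$$\rho_p=\alpha\|x-\bar x\|+\theta\le\frac{\theta}{1-\alpha}<(1-\alpha)r.$$

For a second local solution $(x',y')$, (8) and (c) give

$$(1-\rho_p/r)\big(\|x-x'\|+\|y-y'\|\big)\le\alpha\|x-x'\|.$$

Since $1-\rho_p/r>\alpha$, the two solutions coincide. ∎

This recovers the stability and local uniqueness assertions of [7, Theorem 3] for linear $H$, with no condition on the inner equation. By Remark 2, (10) also holds for nonlinear $H$.

We do not claim the existence assertion of that theorem, which needs the two steps to be compatible. For example, take $f(x,y,v)=(x,y)$ on $\mathbb R^2$, $H=I$, $F\equiv\{0\}$, and the inner equation $x-v=0$. These data satisfy [7, Assumption 2]. The inner step gives $x_{k+1}=v_k$, whereas (9) requires $x_{k+1}=0$.

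## V. Conclusions

Local input-to-state stability of the perturbed Josephy-Newton method follows from one bound on the model error and one use of the contraction principle. The argument gives the rate $\kappa\gamma_z$, the one-step gain $\kappa\gamma_v$, and an invariant ball with an explicit disturbance bound. The estimates for the quasi-Newton and multistep methods follow from the same contraction.
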